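\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TT}{\mathrm{TT}}
\newcommand{\cE}{\mathcal E}
\newcommand{\spn}{\operatorname{spn}}

\title{Tight Spectral Sparsification Bounds for the Nonlinear Directed Laplacian:\\
Simple Unweighted Balanced Digraphs and Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier for the nonlinear directed Laplacian is a reweighted
subgraph that approximates the energy
\[
  Q_G(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2
\]
to relative error $\varepsilon$ at every real vector $x$. Yoshida recently
showed that the worst-case sparsifier size for simple unweighted Eulerian
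digraphs is $\widetilde\Theta(n^{3/2})$ when $\varepsilon$ is constant, and
that $\widetilde O(n/\varepsilon^3)$ arcs suffice for tournaments. We
determine both worst-case sizes up to universal constant factors for all
$0<\varepsilon\le1/2$, and we extend the first result to every value of the
cut balance.

For simple unweighted digraphs with $n$ vertices, at most $m\le n(n-1)$ arcs,
and cut balance at most $\beta$, the answer is
$\Theta(\min\{m,\beta^{3/4}n^{3/2}/\varepsilon\})$. The upper bound is
existential, and its sparsifiers preserve all indegrees and outdegrees.

For unweighted tournaments, the answer is
$\Theta(n\varepsilon^{-3}\log(1+\varepsilon^3n))$. Thus the cubic dependence
on $1/\varepsilon$ is necessary, and so is one logarithmic factor. The upper
bound is attained by a deterministic algorithm, and the lower bound holds for
the transitive tournament.
\end{abstract}

\section{Introduction}

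Every undirected graph has a spectral sparsifier with $O(n/\varepsilon^2)$
edges~\cite{BSS}, whereas a digraph may need $\Omega(n^2)$ arcs even to
preserve its cuts~\cite{CohenEtAl}. The usual way around this obstruction is
to bound the \emph{cut balance} $\beta(G)$~\cite{Ene}, the least $\beta\ge1$
such that the weight leaving any vertex set is at most $\beta$ times the
weight entering it. Eulerian digraphs are those with $\beta(G)=1$. Cen, Cheng,
Panigrahi, and Sun~\cite{Cen} obtained cut sparsifiers with
$\widetilde O(\beta n/\varepsilon^2)$ arcs. They asked whether balanced
digraphs can also be sparsified with respect to
\[
  Q_G(x):=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,
  \qquad (t)_+:=\max\{t,0\}.
\]
This is the energy of the nonlinear directed Laplacian~\cite{Yoshida16}, and
its restriction to $\{0,1\}^V$ is the directed cut function. We call a
nonnegatively reweighted subgraph $H$ of $G$ a
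\emph{$(1\pm\varepsilon)$-spectral sparsifier} if
\[
  |Q_H(x)-Q_G(x)|\le\varepsilon Q_G(x)
  \qquad\text{for every potential }x\in\R^V.
\]
The least number of arcs in such a subgraph is denoted by
$\spn_\varepsilon(G)$.

Yoshida~\cite{Yoshida26} studied this quantity for two classes of unweighted
digraphs. For simple Eulerian digraphs and constant error, he located the
worst case at $\widetilde\Theta(\min\{m,n^{3/2}\})$. For tournaments, he proved
the upper bound $\widetilde O(\min\{n^2,n/\varepsilon^3\})$. These results
leave open the dependence on $\varepsilon$ and the logarithmic factors in both
classes, as well as the case $\beta>1$. In particular, the undirected theory
suggests that $n/\varepsilon^2$ might be the truth for tournaments.

We settle these questions for simple unweighted digraphs. For tournaments,
the undirected analogy turns out to be wrong in both $n$ and $\varepsilon$.

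\subsection{Our results}

This subsection states our two tight bounds. Input digraphs are unweighted
unless we say otherwise. A \emph{simple} digraph has neither loops nor parallel
arcs, but it may contain two opposite arcs and may have isolated vertices. All
constants hidden by $O$, $\Omega$, and $\Theta$ are universal, and a tilde
additionally hides polylogarithmic factors.

\paragraph{Balanced digraphs: the dependence on all four parameters.}

\begin{theorem}[Worst-case sparsifier size under cut balance]
\label{thm:balanced}
Let $n\ge2$ and $2\le m\le n(n-1)$ be integers, let $\beta\ge1$, and let
$0<\varepsilon\le1/2$. Among simple unweighted digraphs $G$ with $n$ vertices,
at most $m$ arcs, and $\beta(G)\le\beta$, the maximum of $\spn_\varepsilon(G)$
is
\[
  \Theta\left(\min\left\{m,\frac{\beta^{3/4}n^{3/2}}{\varepsilon}\right\}\right).
\]
In the upper bound, the sparsifier can be chosen to have the same weighted
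indegree and outdegree as $G$ at every vertex.
\end{theorem}

For $\beta=1$, this removes all logarithmic factors from
\cite[Theorem~1.1]{Yoshida26}, determines the dependence on $\varepsilon$, and
makes the sparsifier Eulerian. For constant error, it shows that cut balance
guarantees $o(n^2)$ arcs for simple unweighted digraphs exactly when
$\beta=o(n^{2/3})$. We do not claim an efficient algorithm for this theorem.
The restriction to unweighted inputs is needed: weighted Eulerian digraphs can
require $\Omega(n^2)$ arcs (Proposition~\ref{prop:weighted}).

\paragraph{Tournaments: the exponent three is optimal.}
A simple digraph is \emph{semicomplete} if every two vertices are joined by at
least one arc, so every tournament is semicomplete. We write $\TT_n$ for the
transitive tournament on $[n]$, with arcs $i\to j$ for $i<j$.

\begin{theorem}[Worst-case sparsifier size for tournaments]
\label{thm:tournament}
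Let $n\ge2$ and $0<\varepsilon\le1/2$. Every unweighted semicomplete digraph on
$n$ vertices has a $(1\pm\varepsilon)$-spectral sparsifier with
\[
  O\left(\frac{n}{\varepsilon^3}\log(1+\varepsilon^3n)\right)
\]
arcs, which can be found in deterministic polynomial time in the
real-arithmetic model. Conversely,
$\spn_\varepsilon(\TT_n)=\Omega(n\varepsilon^{-3}\log(1+\varepsilon^3n))$.
\end{theorem}

For constant error the answer is therefore $\Theta(n\log n)$. Already at
$\varepsilon=n^{-1/3}$, a constant fraction of the arcs of $\TT_n$ must be
kept.

\subsection{Technical overview}

We outline where the exponents come from and how the upper bounds avoid
logarithmic losses.

\subsubsection{Balanced digraphs: long cycles force dense pieces}

A digraph of cut balance $\beta$ carries a circulation with values between $1$
and $\lceil\beta\rceil$. We decompose it into cycles, always removing a
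shortest one. As in~\cite{Yoshida26}, short cycles control the undirected
energy: on arcs used up by cycles of length about $\ell$, it is at most
$\mu=O(\beta\ell)$ times the directed energy of the input. Sparsifying these
arcs should cost about $n\mu/\varepsilon^2$. On the other hand, only
$O(\sqrt\beta\,n^2/\ell)$ arcs remain once all cycles of length at most $\ell$
are gone. The two quantities meet at $\beta^{3/4}n^{3/2}/\varepsilon$.

Row sampling would lose a power of $\log n$ here. To avoid this, we use that a
balanced digraph without short cycles has a vertex order in which most arcs are
short. Near the critical value of $\ell$, it therefore splits into dense
pieces. We prove a partial coloring lemma whose loss is polylogarithmic in the
inverse density of a piece and does not depend on its size. Away from the
critical value there is polynomial slack, which absorbs this loss.

The lower bound uses a cyclic blow-up with layers of two sizes. The thick
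layers carry the arcs that must be kept. The thin layers, smaller by a factor
$\sqrt\beta$, form a long return route along which a potential can decrease
cheaply.

\subsubsection{Tournaments: comparison with the sorted potential}

For the lower bound, start from the potential $x_k=k$, which has zero energy in
$\TT_n$. Raising one vertex $i$ by about $D$ creates energy about $D^3$.
Suppose that a sparsifier keeps only $\nu\ll D$ arcs of length about $D$ out of
$i$. These arcs have total weight about $D$. Lowering their heads by $\ell$
changes the sparsifier's error on the arcs leaving $i$ by about $D^2\ell$, and
it creates energy $O(\nu\ell^3)$ elsewhere. Hence
$D^2\ell=O(\varepsilon(D^3+\nu\ell^3))$. Taking $\ell$ to be a large multiple
of $\varepsilon D$ gives $\nu=\Omega(\varepsilon^{-3})$, separately for each
vertex and each scale $D$.

For the upper bound, we compare a potential $x$ with its increasing
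rearrangement $y$. The distances from $x_i$ to the intervals
$[y_{i-h},y_{i+h}]$ have total square at most $2Q_{\TT_n}(x)$, summed over all
$i$ and $h$. This lets us charge different scales to different parts of the
energy. Between two vertex blocks, we show that it is enough to control the
operator norm and the interval sums of the error matrix. All these conditions
can be imposed by a single application of a deterministic row-selection
theorem.

\subsection{Relation to previous work}

This subsection identifies the ideas that we take from earlier papers.

The closest work is Yoshida's~\cite{Yoshida26}. Its Eulerian upper bound is
$\widetilde O(n^{3/2}/\varepsilon+n/\varepsilon^2)$, obtained by peeling cycles
and applying the sampling theorem of Munteanu and Omlor~\cite{MO}. Optimizing
its lower bound for cyclic blow-ups gives $n^{3/2}/\sqrt\varepsilon$, up to the
trivial cap. We reuse its cycle inequality and the shape of its witness
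potentials. For tournaments, we follow it in ordering vertices by outdegree,
grouping arcs by length, and writing a backward arc as an undirected term minus
a forward term. Our cells play a role similar to its subblocks.
Lemma~\ref{lem:domination} improves its $O(\log n)$ comparison with the
transitive tournament to a constant.

The link between cut balance and circulations was used by Ene et
al.~\cite{Ene}. Huang et al.~\cite{Huang} found short cycles in Eulerian
digraphs by combining arc lengths in a vertex order with a theorem of Fox,
Keevash, and Sudakov~\cite{FKS}, and we adapt this combination to balanced
digraphs. Our partial coloring lemma combines Beck's pigeonhole
method~\cite{Beck}, Dudley's chaining~\cite{LT}, and expander
decomposition~\cite{ST}. Iterated partial coloring was applied to spectral
sparsification by Reis and Rothvoss~\cite{RR}, and with degree constraints by
Lau, Wang, and Zhou~\cite{LWZ}. Degree orders are a standard tool for
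semicomplete digraphs~\cite{Pilipczuk}, and Lemma~\ref{lem:sorted} is in the
spirit of the Diaconis--Graham comparison of displacements with
inversions~\cite{DG}.

For directed cuts alone, see~\cite{Cen,Cheng}. The matrix notions of directed
sparsification, from~\cite{CohenEtAl} to the recent papers~\cite{Anand,Peng},
approximate a linear operator and do not require $Q_G$ to be preserved. Our
lower bounds do not apply to them.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results we quote.
Section~\ref{sec:balanced} proves Theorem~\ref{thm:balanced}.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds
of Theorem~\ref{thm:tournament}.

\section{Directed Energy and Three Known Results}
\label{sec:prelim}

This section collects the notation and the outside results used in the proofs.

For an arc $e=(u,v)$, put $q_e(x):=(x_u-x_v)_+^2$. The undirected energy of
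$G$ is
\[
  K_G(x):=Q_G(x)+Q_G(-x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)^2.
\]
We identify an unweighted digraph with its arc set. A number is \emph{dyadic}
if it belongs to $\{1,2,4,\ldots\}$. The letters $C$ and $c$ denote positive
universal constants whose values may vary, and $\|\cdot\|$ denotes the
Euclidean norm or the operator norm.

\begin{lemma}[A case of Hoffman's circulation theorem~\cite{Hoffman}]
\label{lem:hoffman}
If $G$ is unweighted and $B\ge\beta(G)$ is an integer, then $G$ has an integer
circulation $f$ with $1\le f_e\le B$ on every arc.
\end{lemma}

\begin{lemma}[Fox, Keevash, and Sudakov {\cite[Corollary~1.3]{FKS}}]
\label{lem:fks}
Let $\ell$ be a positive integer. A simple $n$-vertex digraph with no directed
cycle of length at most $\ell$ has a vertex order with at most $25n^2/\ell^2$
backward arcs.
\end{lemma}

\begin{lemma}[Cohen, Nelson, and Woodruff {\cite[Theorem~5]{CNW}}]
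\label{lem:cnw}
Let $(v_e)$ be finitely many vectors with $\|\sum_ev_ev_e^\top\|\le1$ and
$\sum_e\|v_e\|^2\le k$, where $k\ge1$. For $0<\eta<1$, a deterministic
polynomial-time algorithm finds weights $w_e\ge0$, of which $O(k/\eta^2)$ are
nonzero, such that $\|\sum_e(w_e-1)v_ev_e^\top\|\le\eta$.
\end{lemma}

\section{The Sparsifier Size of Simple Balanced Digraphs}
\label{sec:balanced}

This section proves Theorem~\ref{thm:balanced}. We first sparsify an arbitrary
simple digraph $F$, with error measured against the mixed energy
\[
  P_F(x):=Q_F(x)+K_F(x)/\mu,
\]
where $\mu\ge1$ is a parameter. We then apply this result to the pieces of a
balanced digraph, and finally we prove the lower bound.

\subsection{A partial coloring that preserves degrees}

The following lemma is the basic step. Its logarithmic factor involves only
the density of $F$.

\begin{lemma}[Partial coloring]
\label{lem:coloring}
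There is a universal constant $C_0\ge1$ with the following property. Let
$\mu\ge1$, and let $F$ be a simple digraph with $N$ vertices and $m=\Delta N$
arcs, where $\Delta\ge C_0$. Put $\Lambda:=\log(3N/\Delta)$. Then there is
$s\in\{-1,0,1\}^F$ with at least $m/8$ nonzero entries that sums to zero over
the arcs leaving each vertex, sums to zero over the arcs entering each vertex,
and satisfies
\begin{equation}
  \label{eq:coloring}
  \Bigl|\sum_{e\in F}s_eq_e(x)\Bigr|
  \le C\Lambda^{5/2}\sqrt{\mu/\Delta}\;P_F(x)\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to bounded potentials.}
Let $V$ be the vertex set. Give each vertex the mass
$\nu(v):=d_F^+(v)+d_F^-(v)+\Delta$, so that $\nu(V)=3m$. Call $U\subseteq V$
\emph{large} if $\nu(U)>\Delta^2/8$, and put
$\phi:=1/(24\log_2(48N/\Delta))$. Start with the partition $\{V\}$. Whenever a
large part $U$ has a nonempty subset $S$ with $\nu(S)\le\nu(U)/2$ and with
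fewer than $\phi\nu(S)$ arcs between $S$ and $U\setminus S$ (counting both
directions), split $U$ into these two sets.

A vertex lies on the side $S$ at most $\log_2(48N/\Delta)$ times, so at most
$m/8$ arcs are cut. A final part that is not large has at most $\Delta/8$
vertices, so these parts together contain at most $m/8$ arcs. Hence the set
$F'$ of arcs inside large final parts has size at least $3m/4$.

Fix $x$ and a large final part $U$, and let $c_U$ be a $\nu$-median of $x$ on
$U$. Let $g$ be either $(x-c_U)_+$ or $(c_U-x)_+$ on $U$. Integrating the
expansion condition over the level sets of $g^2$ and applying Cauchy--Schwarz
gives the usual Cheeger estimate
\[
  \phi\sum_{v\in U}\nu(v)g_v^2
  \le\sum_{(u,v)\in F[U]}|g_u^2-g_v^2|
  \le\Bigl(2K_{F[U]}(g)\sum_{v\in U}\nu(v)g_v^2\Bigr)^{1/2}.
\]
Adding the resulting bounds for the two choices of $g$ yields
$\Delta\sum_{v\in U}(x_v-c_U)^2\le2\phi^{-2}K_{F[U]}(x)$. Define $z:=x-c_U$ on
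each large final part $U$, and $z:=0$ elsewhere. Then $q_e(z)=q_e(x)$ for all
$e\in F'$. If $P_F(x)\le1$, then $z$ belongs to
\[
  \mathcal Z:=\{z\in\R^V:\|z\|\le R,\ Q_{F'}(z)\le1\},
  \qquad R:=\phi^{-1}\sqrt{2\mu/\Delta}.
\]
Let $F''$ consist of the arcs $(u,v)\in F'$ with $d^+_{F'}(u)\ge\Delta/8$ and
$d^-_{F'}(v)\ge\Delta/8$. Then $m'':=|F''|\ge m/2$. Write
$q(z):=(q_e(z))_{e\in F''}$. Since $R\le C\Lambda\sqrt{\mu/\Delta}$,
homogeneity shows that \eqref{eq:coloring} holds for any $s$ supported on $F''$
with $\sup_{z\in\mathcal Z}|\langle s,q(z)\rangle|\le CR\Lambda^{3/2}$.

\emph{Removing the degree terms.}
Put $\tau:=4R/\sqrt\Delta$. For $z\in\mathcal Z$ and $e=(u,v)\in F''$, let
\[
  a_u:=(z_u-\tau)_+,\qquad b_v:=(-\tau-z_v)_+,\qquad
  r_e(z):=q_e(z)-a_u^2-b_v^2.
\]
At most $\Delta/16$ coordinates of $z$ exceed $\tau$ in absolute value. Thus
each tail $u$ of an arc of $F''$ has at least $\Delta/16$ outgoing arcs in $F'$
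with energy at least $a_u^2$. The sum of $a_u^2$ over these tails is therefore
at most $16/\Delta$. The same bound holds for the sum of $b_v^2$ over the
heads.

With $t:=(z_u-z_v)_+$, we claim that
\begin{equation}
  \label{eq:remainder}
  |r_e(z)|\le4\tau t+2a_u|z_v|+2b_v|z_u|.
\end{equation}
We check this by cases.
\begin{itemize}
\item If $a_u=b_v=0$, then $r_e=t^2$ and $t\le2\tau$.
\item If $a_u,b_v>0$, then $t=a_u+b_v+2\tau$, so
$0\le r_e\le2a_ub_v+4\tau t$, and $b_v\le|z_v|$.
\item If $a_u>0$ and $|z_v|\le\tau$, then $0\le t-a_u\le2\tau$, so
$0\le r_e\le4\tau t$.
\item If $a_u>0$ and $z_v>\tau$, then $0\le a_u-t\le z_v$, so
$|r_e|\le2a_uz_v$.
\end{itemize}
The case $a_u=0<b_v$ is symmetric to the last two. Since $F$ is simple,
\eqref{eq:remainder} gives
\begin{equation}
  \label{eq:remainder-norm}
  \|r(z)\|\le4\tau+4\cdot\frac4{\sqrt\Delta}\cdot R=8\tau.
\end{equation}

\emph{Chaining.}
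For $j\ge0$, classify the points of $\mathcal Z$ by rounding each coordinate
toward zero to a multiple of $2^{-j}\tau$. Choose one point of $\mathcal Z$ in
each class, and let $\pi_jz$ be the representative of $z$. Then
$\|z-\pi_jz\|_\infty\le2^{1-j}\tau$. A class is described by an integer vector
$k$ with $\|k\|_1\le\|k\|^2\le p:=\lceil4^j\Delta\rceil$, and there are at most
$\binom{2N+p}{p}$ such vectors. Since $\Delta\le N$, the logarithm of the
number of classes is at most
\[
  H_j:=C\min\{4^j\Delta\Lambda,\ (j+1)N\}.
\]
For $z,z'\in\mathcal Z$, we have
$|q_e(z)-q_e(z')|\le2\|z-z'\|_\infty(\sqrt{q_e(z)}+\sqrt{q_e(z')})$, and so
$\|q(z)-q(z')\|\le4\|z-z'\|_\infty$. Consider
\[
  \widetilde q(z):=r(\pi_0z)+q(z)-q(\pi_0z)
  =r(\pi_0z)+\sum_{j\ge1}\bigl(q(\pi_jz)-q(\pi_{j-1}z)\bigr).
\]
The term of index $j\ge1$ has norm at most $C2^{-j}\tau$ and takes at most
$\exp(2H_j)$ values. By \eqref{eq:remainder-norm}, the same holds for the first
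term with $j=0$. Let $\sigma\in\{\pm1\}^{F''}$ be uniformly random. The
standard bound on a maximum of subgaussian variables gives
\[
  \mathbb E\sup_{z\in\mathcal Z}|\langle\sigma,\widetilde q(z)\rangle|
  \le C\sum_{j\ge0}2^{-j}\tau\sqrt{H_j}
  \le CR\sum_{j\ge0}\min\Bigl\{\sqrt\Lambda,\ 2^{-j}\sqrt{(j+1)N/\Delta}\Bigr\}
  \le CR\Lambda^{3/2}.
\]

\emph{Pigeonhole.}
For at least $2^{m''-1}$ sign vectors, the supremum is at most twice this
bound. For each of them, record its sums over the outgoing arcs and over the
incoming arcs of every vertex. By the AM--GM inequality, the number of possible
records is at most
\[
  \prod_v(d_{F''}^+(v)+1)(d_{F''}^-(v)+1)\le(1+\Delta)^{2N}.
\]
Since $m''\ge\Delta N/2$ and $C_0$ is large, more than $2^{0.9m''}$ of these
vectors share a record. A Hamming ball of radius $m''/4$ has at most
$2^{0.82m''}$ points, so two of them, $\sigma$ and $\sigma'$, differ in at
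least $m''/4\ge m/8$ places.

Put $s:=(\sigma-\sigma')/2$, extended by zero outside $F''$. All its outgoing
and incoming sums vanish. Each entry of $q(z)-\widetilde q(z)$ is a function of
the tail plus a function of the head, so this vector is orthogonal to $s$.
Hence $|\langle s,q(z)\rangle|=|\langle s,\widetilde q(z)\rangle|\le
CR\Lambda^{3/2}$ on $\mathcal Z$.
\end{proof}

\subsection{Sparsification with respect to the mixed energy}

We now iterate the partial coloring. The exponent $1/5$ below is chosen for
convenience; the application needs only an exponent smaller than $1/3$.

\begin{proposition}[Sparsifying one piece]
\label{prop:piece}
Let $F$ be a simple digraph on at most $N$ vertices, let $\mu\ge1$ and
$0<\varepsilon\le1$, and put $\rho:=\mu/\varepsilon^2$. There is a reweighted
subgraph $H$ with at most $CN\rho(N/\rho)^{1/5}$ arcs and with the same
weighted indegrees and outdegrees as $F$ such that
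$|Q_H(x)-Q_F(x)|\le\varepsilon P_F(x)$ for all $x$.
\end{proposition}

\begin{proof}
If $\rho\ge N$, take $H=F$. Otherwise, pad $F$ to $N$ vertices and put
\[
  \Delta_0:=C_1\rho(N/\rho)^{1/10},\qquad\Lambda_0:=\log(3N/\rho),
\]
where $C_1\ge C_0$ is a large constant. For $i=0,1,2,\ldots$ in turn, do the
following. While more than $N\Delta_0$ arcs have weight $2^i$, apply
Lemma~\ref{lem:coloring} to the set of these arcs and multiply their weights by
$1+s_e$. Every step preserves the degrees.

Each step removes at least one eighth of the current weight class. Since
$\sum_es_e=0$, exactly half of the removed arcs enter the next class, and the
rest are deleted. Thus class $i$ starts with at most $2^{-i}N^2$ arcs. It
follows that $O(\Lambda_0)$ classes are ever nonempty and that the total number
of steps is $T=O(\Lambda_0^2)$. The final number of arcs is
$O(N\Delta_0\Lambda_0)=O(N\rho(N/\rho)^{1/5})$.

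A step from $H$ to $H'$ satisfies $|Q_{H'}-Q_H|\le\eta P_H$, where
$\eta:=C\Lambda_0^{5/2}\sqrt{\mu/\Delta_0}$. Applying this at $x$ and at $-x$
gives $|K_{H'}-K_H|\le3\eta K_H$, and hence $P_{H'}\le(1+4\eta)P_H$. For large
$C_1$,
\[
  T\eta\le CC_1^{-1/2}\varepsilon\Lambda_0^{9/2}(\rho/N)^{1/20}\le\varepsilon/4.
\]
The total error is therefore at most
$T\eta\exp(4T\eta)P_F\le\varepsilon P_F$.
\end{proof}

\subsection{Upper bound by decomposing a circulation}

This subsection partitions a balanced digraph according to two dyadic
parameters, a cycle length and an arc length, and applies
Proposition~\ref{prop:piece} to the parts.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:balanced}]
Put
\[
  B:=\lceil\beta\rceil,\qquad d:=B^{3/4}\sqrt n/\varepsilon,\qquad
  \ell_0:=\sqrt B\,n/d,
\]
so that $B\ell_0/\varepsilon^2=d$. Since $G$ is a sparsifier of itself, it
suffices to find one with $O(nd)$ arcs.

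Take the circulation from Lemma~\ref{lem:hoffman}. Repeatedly subtract one unit
along a shortest directed cycle in its support, until it vanishes. For dyadic
$\ell$, let $G_\ell$ be the support at the first moment when it has no directed
cycle of length at most $\ell$. Thus $G_1=G$. Put
$F_\ell:=G_\ell\setminus G_{2\ell}$.

\emph{Energy.}
A directed cycle $Z$ satisfies $K_Z\le|Z|Q_Z$~\cite[Lemma~3.2]{Yoshida26}.
Indeed, the total rise of a potential along $Z$ equals its total drop, and at
most $|Z|-1$ arcs have a positive drop. By Cauchy--Schwarz, the squared rises
therefore sum to at most $(|Z|-1)Q_Z$. Every arc of $F_\ell$ lies on a
subtracted cycle with length in $(\ell,2\ell]$, and every arc of $G$ lies on at
most $B$ subtracted cycles in total. Consequently,
\begin{equation}
  \label{eq:cycle-energy}
  \sum_{\ell\text{ dyadic}}\frac{K_{F_\ell}(x)}{2B\ell}\le Q_G(x).
\end{equation}

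\emph{Arc lengths.}
For each $\ell$, order the vertices by applying Lemma~\ref{lem:fks} to
$G_\ell$. The \emph{length} of an arc of $G_\ell$ is the distance between its
endpoints in this order. At most $25n^2/\ell^2$ arcs of $G_\ell$ enter any
prefix. At most $B$ times as many leave it, because $G_\ell$ carries a
circulation with values in $[1,B]$. Summing over the prefixes shows that
\begin{equation}
  \label{eq:length}
  \sum_{e\in G_\ell}\operatorname{length}(e)\le\frac{50Bn^3}{\ell^2}
  =50nd^2\lambda^2,\qquad\lambda:=\ell_0/\ell.
\end{equation}

\emph{The sparsifier.}
Let $\ell_*$ be the least dyadic number with $\ell_*\ge\ell_0$. We keep all of
$G_{\ell_*}$. It has at most $2nd$ arcs of length less than $d$ and, by
\eqref{eq:length}, at most $50nd$ other arcs.

The remaining arcs lie in the sets $F_\ell$ with $\ell<\ell_0$, for which
$\lambda>1$. Fix such an $\ell$. For dyadic $h<n$, let $F_{\ell,h}$ contain the
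arcs of $F_\ell$ with length in $[h,2h)$. We keep $F_{\ell,h}$ whenever
$h>d\lambda^3$. By \eqref{eq:length}, this costs at most $50nd/\lambda$ arcs
over all such $h$.

For $h\le d\lambda^3$, cut the order into at most $2n/h$ intervals of at most
$h$ vertices. Group the arcs of $F_{\ell,h}$ by the interval containing their
earlier endpoint, so that each group spans at most $3h$ vertices. Apply
Proposition~\ref{prop:piece} to each group with $\mu=2B\ell$ and error
$\varepsilon/2$, which gives $\rho=8d/\lambda$. For this value of $\ell$, the
number of arcs produced is at most
\[
  \sum_{\substack{h\text{ dyadic}\\h\le d\lambda^3}}
  Cnh^{1/5}(d/\lambda)^{4/5}\le Cnd\lambda^{-1/5}.
\]
The values of $\lambda$ exceed one and form a geometric progression of ratio
two, so the total over $\ell$ is $O(nd)$. Degrees are preserved in every group.
By \eqref{eq:cycle-energy}, the error is at most
\[
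  \frac\varepsilon2\sum_\ell
  \Bigl(Q_{F_\ell}(x)+\frac{K_{F_\ell}(x)}{2B\ell}\Bigr)
  \le\varepsilon Q_G(x).\qedhere
\]
\end{proof}

\subsection{Lower bound via thick and thin layers}

We first show that a complete bipartite subgraph cannot be sparsified if all
its rectangles can be tested against a small background energy. Testing many
rows at once gives the correct dependence on $\varepsilon$.

\begin{lemma}[Rectangle tests]
\label{lem:rectangles}
Let $0<\varepsilon\le1/2$. Let $A,A'$ be disjoint sets of $b$ vertices in a
weighted digraph, and suppose that every arc from $A$ to $A'$ is present with
weight one. Suppose that for all $S\subseteq A$ and $T\subseteq A'$ there is a
potential $x^{S,T}$ such that $q_{uv}(x^{S,T})=\one[u\in S,v\in T]$ on
$A\times A'$, while the energy of each other arc does not depend on $(S,T)$.
Let $\Gamma$ be the total energy of the other arcs, and put
\[
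  s:=\min\bigl\{b,\max\{1,\lfloor1/(100\varepsilon^2)\rfloor\}\bigr\}.
\]
If $\Gamma\le sb/4$, then every $(1\pm\varepsilon)$-spectral sparsifier keeps
at least $b^2/2$ arcs from $A$ to $A'$.
\end{lemma}

\begin{proof}
Let $X_{uv}$ be the weight of $u\to v$ in the sparsifier minus one. Subtracting
the errors at $x^{S,T}$ and $x^{\varnothing,\varnothing}$ gives
\begin{equation}
  \label{eq:rectangle}
  \Bigl|\sum_{u\in S,\,v\in T}X_{uv}\Bigr|\le\varepsilon(|S||T|+2\Gamma).
\end{equation}
Fix a set $Y\subseteq A$ of size $s$. Let $z_v$ count the omitted arcs from $Y$
to $v\in A'$, and put $z:=\sum_vz_v$. By averaging over $Y$, it suffices to
show that $z\le sb/2$.

If $s=1$, take $S=Y$ and let $T$ be the set of heads of the omitted arcs. Then
$z\le\varepsilon(z+2\Gamma)$, so $z\le2\Gamma\le b/2$.

If $s\ge2$, then $\varepsilon\sqrt s\le1/10$. For $\sigma\in\{\pm1\}^Y$, split
$Y$ by the sign of $\sigma_u$, and split $A'$ by the sign of
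$\sum_u\sigma_uX_{uv}$. Applying \eqref{eq:rectangle} to the four resulting
rectangles gives
\[
  \sum_{v\in A'}\Bigl|\sum_{u\in Y}\sigma_uX_{uv}\Bigr|
  \le\varepsilon(sb+8\Gamma)\le3\varepsilon sb.
\]
For uniformly random $\sigma$, Khintchine's inequality bounds the expectation
of the term for $v$ below by $\sqrt{z_v/2}\ge z_v/\sqrt{2s}$. Hence
$z\le3\sqrt{2s}\,\varepsilon sb\le sb/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:balanced}]
Put $M:=\min\{m,\beta^{3/4}n^{3/2}/\varepsilon\}$ and
$b:=\lfloor M/(200n)\rfloor$. In both constructions below we add isolated
vertices to reach $n$. If $b=0$, take a directed cycle of length
$\min\{m,n\}\ge M/200$. Each arc is the only one leaving its tail, so all arcs
must be kept.

Now let $b\ge1$, and note that $b\le n/200$. Put
\[
  a:=\lceil b/\sqrt\beta\rceil,\qquad k:=\lfloor n/(2b)\rfloor,\qquad
  h:=\lfloor n/(2a)\rfloor.
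\]
Arrange layers $V_1,\ldots,V_k$ of size $b$ and then layers $U_1,\ldots,U_h$ of
size $a$ in a cycle, and include all arcs from each layer to the next. There
are at most $n$ vertices and at most $nb\le m$ arcs. Spreading $b^2$ units of
flow evenly between each pair of consecutive layers gives a circulation with
values in $[1,\beta]$. Hence the cut balance is at most $\beta$.

Fix $1\le i<k$, $S\subseteq V_i$, and $T\subseteq V_{i+1}$. Let $x^{S,T}$ be
one on $S$, on $V_{i+1}\setminus T$, and on all $V_j$ with $j>i+1$. Let it be
zero on the rest of $V_1\cup\cdots\cup V_k$, and let it be $(h-j)/(h-1)$ on
$U_j$. Apart from the arcs in $S\times T$, only arcs from some $U_j$ to
$U_{j+1}$ have positive energy. These potentials therefore have the form
required by Lemma~\ref{lem:rectangles}, with
\[
  \Gamma=\frac{a^2}{h-1}\le\frac{4a^3}{n}.
\]
If $a=1$, then $\Gamma\le1/4$. Otherwise $a\le2b/\sqrt\beta$, and
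\[
  \frac\Gamma b\le\frac{32b^2}{\beta^{3/2}n}
  \le\min\Bigl\{\frac b4,\frac1{800\varepsilon^2}\Bigr\}\le\frac s4.
\]
The lemma applies to every $i<k$, so a sparsifier has at least
$(k-1)b^2/2\ge nb/8=\Omega(M)$ arcs.
\end{proof}

The same potentials explain why the theorem concerns unweighted inputs.

\begin{proposition}[Weighted Eulerian digraphs]
\label{prop:weighted}
For every $n\ge8$, there is an $n$-vertex digraph $G$ with positive integer
weights at most $n^2$ such that $\beta(G)=1$ and $\spn_{1/2}(G)=\Omega(n^2)$.
\end{proposition}

\begin{proof}
Use the layers above with $b=\lfloor n/8\rfloor$, $k=2$, $a=1$, and $h=4b+1$,
and take the values of the circulation as arc weights. The arcs from $V_1$ to
$V_2$ have weight one, and $\Gamma=b^2/(h-1)=b/4$. Now apply
Lemma~\ref{lem:rectangles}.
\end{proof}

\section{A Deterministic Sparsifier for Tournaments}
\label{sec:upper}

This section proves the upper bound in Theorem~\ref{thm:tournament}. Let $G$ be
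semicomplete, and choose a spanning tournament $T\subseteq G$. Label the
vertices by $[n]$ so that $d_T^+(1)\ge\cdots\ge d_T^+(n)$. We first prove two
energy comparisons, then give sufficient conditions on the weights between two
vertex intervals, and finally construct weights that meet these conditions.

\subsection{Constant-factor domination for the outdegree order}

The next lemma allows us to measure errors against the transitive tournament.

\begin{lemma}[Energy domination]
\label{lem:domination}
For every $x$, we have $Q_{\TT_n}(x)\le8Q_T(x)\le8Q_G(x)$.
\end{lemma}

\begin{proof}
Fix real numbers $s<t$, and put
\[
  A:=\{v:x_v>t\},\qquad U:=\{v:x_v>(s+t)/2\},\qquad B:=\{v:x_v<s\}.
\]
For $i\in A$, let $p_i$ count the arcs of $T$ from $i$ to $[n]\setminus U$. For
$j\in B$, let $p'_j$ count the arcs of $T$ from $U$ to $j$. Then
\[
  d_T^+(i)\le|U|-1-d_{T[A]}^-(i)+p_i,\qquad
  d_T^+(j)\ge|U|-p'_j+d_{T[B]}^+(j).
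\]
If $i<j$, then $d_T^+(i)\ge d_T^+(j)$, which forces $d_{T[B]}^+(j)<p_i$ or
$d_{T[A]}^-(i)<p'_j$. A tournament has at most $2p$ vertices of outdegree less
than $p$, as one sees by counting the arcs among them, and likewise for
indegrees. Therefore
\[
  |\{(i,j)\in A\times B:i<j\}|\le2\sum_{i\in A}p_i+2\sum_{j\in B}p'_j.
\]
Integrate this over $s<t$ against $2\,ds\,dt$. The left side becomes
$Q_{\TT_n}(x)$. An arc $u\to v$ of $T$ is counted in $\sum_ip_i$ when
$x_v\le(s+t)/2<t<x_u$, and this region has measure $2(x_u-x_v)_+^2$. Hence
$\sum_ip_i$ integrates to $2Q_T(x)$, and by symmetry so does $\sum_jp'_j$.
\end{proof}

\subsection{Distances from the sorted potential}

This subsection splits the energy of $\TT_n$ into one budget for each scale.

Fix $x$, and let $y_1\le\cdots\le y_n$ be its coordinates in sorted order. Put
$y_k:=-\infty$ for $k<1$ and $y_k:=+\infty$ for $k>n$. For a positive integer
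$h$ and a set $U\subseteq[n]$, define
\[
  \gamma_i(h):=(x_i-y_{i+h})_++(y_{i-h}-x_i)_+,\qquad
  \cE_U(h):=h\sum_{i\in U}\gamma_i(h)^2.
\]
Thus $\gamma_i(h)$ is the distance from $x_i$ to $[y_{i-h},y_{i+h}]$, and it is
nonincreasing in $h$.

\begin{lemma}[Sum of the scale budgets]
\label{lem:sorted}
We have $\sum_{h\text{ dyadic}}\cE_{[n]}(h)\le4Q_{\TT_n}(x)$.
\end{lemma}

\begin{proof}
The numbers $y_i,\ldots,y_n$ are the $n-i+1$ largest coordinates of $x$, and
$y_1,\ldots,y_i$ are the $i$ smallest. Hence
\begin{align*}
  \sum_{h\ge1}\gamma_i(h)^2
  &\le\sum_{k=i}^n(x_i-y_k)_+^2+\sum_{k=1}^i(y_k-x_i)_+^2\\
  &\le\sum_{k=i}^n(x_i-x_k)_+^2+\sum_{k=1}^i(x_k-x_i)_+^2.
\end{align*}
The last expression sums to $2Q_{\TT_n}(x)$ over $i$. By monotonicity,
$h\gamma_i(h)^2\le2\sum_{h/2<h'\le h}\gamma_i(h')^2$, and these ranges of $h'$
are disjoint for distinct dyadic $h$.
\end{proof}

\subsection{The error between two vertex intervals}

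We now bound the nonlinear error on a pair of separated intervals, using only
conditions on the error matrix that do not involve the potential.

\begin{lemma}[Error on an interval pair]
\label{lem:local}
Let $L\le D$ be positive integers, and put $\delta:=L/D$. Let
$I,J\subseteq[n]$ be intervals with $\min J-\max I\ge2D$. Suppose that
$X\in\R^{I\times J}$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] $\|X\|\le\delta^{3/2}D$;
\item[(ii)] all entries are at least $-1$, and every sum of consecutive entries
of a row or of a column has absolute value at most $7L$.
\end{enumerate}
Then, for every $x\in\R^n$,
\begin{equation}
  \label{eq:local}
  \Bigl|\sum_{i\in I,\,j\in J}X_{ij}(x_i-x_j)_+^2\Bigr|
  \le C\delta\Bigl(\cE_{I\cup J}(D)
     +\sum_{r\ge0}2^{-r/4}\cE_{I\cup J}(2^rL)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $k:=\max I+D$, and translate $x$ so that $y_k=0$. Write
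$x_v^\pm:=(\pm x_v)_+$. For $i\in I$ and $j\in J$, we have
$y_{i+D}\le0\le y_{j-D}$, and therefore
\begin{equation}
  \label{eq:pivot}
  x_i^+\le\gamma_i(D),\qquad x_j^-\le\gamma_j(D).
\end{equation}
Checking the four sign patterns gives
\[
  (x_i-x_j)_+^2=(x_i^+-x_j^+)_+^2+(x_j^--x_i^-)_+^2+2x_i^+x_j^-.
\]
By (i) and \eqref{eq:pivot}, the last term contributes at most
$\delta\cE_{I\cup J}(D)$. The reflection $x_v\mapsto-x_{n+1-v}$ exchanges the
first two terms, and it preserves the hypotheses and the right side of
\eqref{eq:local}. It thus suffices to treat the first term.

Put $a:=(x_i^+)_{i\in I}$, so that $\|a\|^2\le\cE_I(D)/D$. We must bound
\begin{equation}
  \label{eq:integral}
  \sum_{i,j}X_{ij}(a_i-x_j^+)_+^2
  =2\int_0^\infty\sum_{i,j}X_{ij}(a_i-s)_+\one[x_j\le s]\,ds.
\end{equation}

\emph{The sorted part.}
Write $\one[x_j\le s]=\one[y_j\le s]+g_j(s)$. The set $\{j\in J:y_j\le s\}$ is
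an interval. By (ii), the first summand contributes at most
$7L\|a\|^2\le7\delta\cE_I(D)$ to the absolute value of \eqref{eq:integral}.

\emph{Decomposing the remainder.}
The function $g_j$ is bounded by one in absolute value and is supported between
$x_j$ and $y_j$. For $r\ge0$, put
\[
  W_{j,r}:=\{s\in\R:y_{j-2^rL}\le s<y_{j+2^rL}\},\qquad
  g_{j,r}:=g_j\one_{W_{j,r}\setminus W_{j,r-1}},
\]
where $W_{j,-1}:=\varnothing$. Then $g_j=\sum_rg_{j,r}$, with finitely many
nonzero terms, and
\begin{equation}
  \label{eq:l1}
  \int|g_{j,r}(s)|\,ds\le\gamma_j(2^{r-1}L)\qquad(r\ge1).
\end{equation}
If exactly $\kappa$ coordinates of $x$ are at most $s$, then $s\in W_{j,r}$
means that $\kappa-2^rL<j\le\kappa+2^rL$. Since $|X_{ij}|\le X_{ij}+2$,
condition (ii) gives, for every $i$ and $s$,
\begin{equation}
  \label{eq:row}
  \sum_j|X_{ij}||g_{j,r}(s)|\le7L+4\cdot2^rL\le11\cdot2^rL.
\end{equation}
In the part of \eqref{eq:integral} that involves $g_{j,r}$, we substitute
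\begin{equation}
  \label{eq:split}
  (a_i-s)_+=(a_i-4^rs)_++\int_s^{4^rs}\one[t<a_i]\,dt.
\end{equation}

\emph{The first term of \eqref{eq:split}.}
We have $2\int_0^\infty(a_i-4^rs)_+\,ds=4^{-r}a_i^2$. By \eqref{eq:row}, the
contribution of this term over all $r$ is at most
\[
  \sum_{r\ge0}11\cdot2^{-r}L\|a\|^2\le22\delta\cE_I(D).
\]

\emph{The second term of \eqref{eq:split}.}
This term vanishes for $r=0$. For $r\ge1$, its contribution is
$2\int_0^\infty u(t)^\top Xv(t)\,dt$, where
\[
  u_i(t):=\one[t<a_i],\qquad
  v_j(t):=\int_0^\infty g_{j,r}(s)\one[s<t\le4^rs]\,ds.
\]
Here $\int_0^\infty t\|u(t)\|^2\,dt=\|a\|^2/2$. For each $s>0$, the function
$t\mapsto\one[s<t\le4^rs]$ has norm $\sqrt{r\log4}$ in $L^2(dt/t)$. Minkowski's
inequality and \eqref{eq:l1} therefore give
\[
  \int_0^\infty\|v(t)\|^2\,\frac{dt}t
  \le r\log4\cdot\frac{\cE_J(2^{r-1}L)}{2^{r-1}\delta D}.
\]
By (i) and Cauchy--Schwarz, the contribution is at most
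\[
  C\delta^{3/2}D\sqrt{\frac{\cE_I(D)}D}
  \sqrt{\frac{r\,\cE_J(2^{r-1}L)}{2^r\delta D}}
  \le C\delta\,2^{-r/4}\bigl(\cE_I(D)+\cE_J(2^{r-1}L)\bigr).
\]
Summing over $r\ge1$ completes the proof.
\end{proof}

\subsection{Choosing all weights by one row selection}

It remains to find sparse weights that satisfy Lemma~\ref{lem:local} on every
interval pair and also preserve the undirected energy of the backward arcs.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tournament}]
Let $C_2\ge1$ be a large constant. Choose $\delta$ such that $1/\delta$ is
dyadic and $\varepsilon/(2C_2)<\delta\le\varepsilon/C_2$. It suffices to use
$O(n\delta^{-3}\log(1+\delta^3n))$ arcs. If $n\le4\delta^{-3}$, this allows us
to keep all arcs, so assume that $n>4\delta^{-3}$.

\emph{Tiles.}
An arc with endpoints $i<j$ has length $j-i$. It is \emph{forward} if it is
$i\to j$ and \emph{backward} otherwise. Keep the $O(n\delta^{-3})$ arcs of
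length less than $4\delta^{-3}$ with weight one, and call the other arcs
\emph{long}. A long arc has length in $[4D,8D)$ for a unique dyadic
$D\ge\delta^{-3}$, its \emph{scale}. There are at most $\log_2(\delta^3n)$
scales.

At scale $D$, cut $[n]$ into consecutive \emph{blocks} of size $D$. Cut each
block into at most $1/\delta$ consecutive \emph{cells} of size $L:=\delta D$.
The last block and its last cell may be shorter. A \emph{tile} $\theta$
consists of the long arcs with a given scale $D$, a given direction, a given
block $I$ containing the smaller endpoint, and a given block $J$ containing the
larger endpoint. The indices of $I$ and $J$ differ by at least four and at most
eight. Hence $\min J-\max I\ge2D$, and each vertex belongs to $I\cup J$ for at
most $20$ tiles of any one scale.

\emph{Vectors.}
For each tile $\theta$, introduce orthonormal vectors $f_{\theta,v}$ and
$f_{\theta,v,Y}$, where $v\in I\cup J$ and $Y$ ranges over the cells of the
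block opposite to $v$. Different tiles use orthogonal spaces.

Let $F$ be the set of long backward arcs. Take a matrix whose columns form an
orthonormal basis of the column space of the arc--vertex incidence matrix of
$F$, and let $(u_e)_{e\in F}$ be its rows. Put $u_e:=0$ for long forward arcs.
For an arc $e\in\theta$ with endpoints $i<j$ in cells $Y_i$ and $Y_j$, define
\[
  v_e:=D^{-1/2}\bigl(f_{\theta,i}+f_{\theta,j}
        +f_{\theta,i,Y_j}+f_{\theta,j,Y_i}\bigr)\oplus u_e.
\]
Each basis vector at scale $D$ is used by at most $D$ arcs, and
$\sum_eu_eu_e^\top$ is an identity matrix of order at most $n$. Applying
Cauchy--Schwarz to the five summands gives
$\sum_e\langle v_e,z\rangle^2\le5\|z\|^2$ for all $z$. Each scale has at most
$8nD$ arcs, so
\[
  \sum_e\|v_e\|^2\le32n\log_2(\delta^3n)+n.
\]
Apply Lemma~\ref{lem:cnw} to the vectors $v_e/\sqrt5$ with
$\eta=\delta^{3/2}/5$. We obtain weights $w_e\ge0$ on the long arcs, of which
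$O(n\delta^{-3}\log(\delta^3n))$ are nonzero, such that
\begin{equation}
  \label{eq:M}
  \|M\|\le\delta^{3/2},\qquad M:=\sum_e(w_e-1)v_ev_e^\top.
\end{equation}
Let $H$ be the resulting subgraph, including the short arcs. All dimensions and
$1/\eta$ are polynomial in $n$, so the construction takes deterministic
polynomial time.

\emph{The conditions on a tile.}
Define $X^\theta_{ij}:=w_e-1$ if $\theta$ has an arc $e$ with endpoints
$i\in I$ and $j\in J$, and $X^\theta_{ij}:=0$ otherwise. The submatrix of $M$
with rows $(f_{\theta,i})_{i\in I}$ and columns $(f_{\theta,j})_{j\in J}$ is
$X^\theta/D$. This proves condition (i) of Lemma~\ref{lem:local}.

For $i\in I$, the entry of $M$ in row $f_{\theta,i}$ and column
$f_{\theta,i,Y}$ is $D^{-1}\sum_{j\in Y}X^\theta_{ij}$. There are at most
$1/\delta$ cells $Y\subseteq J$, so \eqref{eq:M} and Cauchy--Schwarz give
\[
  \sum_Y\Bigl|\sum_{j\in Y}X^\theta_{ij}\Bigr|
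  \le\delta^{-1/2}\cdot\delta^{3/2}D=L.
\]
Since $X^\theta_{ij}\ge-1$, we also have $\sum_{j\in Y}|X^\theta_{ij}|\le3L$
for each cell. An interval consists of whole cells and at most two partial
cells, so its sum has absolute value at most $7L$. Columns are treated in the
same way, and condition (ii) follows.

\emph{The total error.}
Put $Z_\theta(x):=\sum_{i,j}X^\theta_{ij}(x_i-x_j)_+^2$. For each fixed $r$,
the numbers $2^r\delta D$ are distinct and dyadic as $D$ ranges over the
scales. Lemmas~\ref{lem:local}, \ref{lem:sorted}, and~\ref{lem:domination}
therefore give
\[
  \sum_\theta|Z_\theta(x)|
  \le C\delta\sum_D\Bigl(\cE_{[n]}(D)
       +\sum_{r\ge0}2^{-r/4}\cE_{[n]}(2^r\delta D)\Bigr)
  \le C\delta Q_G(x).
\]
A backward arc $j\to i$ has energy $(x_i-x_j)^2-(x_i-x_j)_+^2$. In particular,
$K_F\le Q_G+Q_{\TT_n}\le9Q_G$. There is a vector $z$ with
$\langle u_e,z\rangle=x_j-x_i$ for all $e=(j,i)\in F$, and it satisfies
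$\|z\|^2=K_F(x)$. Evaluating \eqref{eq:M} on $0\oplus z$ gives
\[
  \Bigl|\sum_{e=(j,i)\in F}(w_e-1)(x_i-x_j)^2\Bigr|
  \le\delta^{3/2}K_F(x)\le9\delta Q_G(x).
\]
Altogether,
\[
  |Q_H(x)-Q_G(x)|\le\sum_\theta|Z_\theta(x)|+9\delta Q_G(x)\le C\delta Q_G(x),
\]
which is at most $\varepsilon Q_G(x)$ when $C_2$ is large enough.
\end{proof}

\section{A Matching Lower Bound for the Transitive Tournament}
\label{sec:lower}

This section completes the proof of Theorem~\ref{thm:tournament}. We count the
arcs that must be kept at one vertex and one scale, and then we sum over both.

\begin{lemma}[Arcs kept at one vertex and one scale]
\label{lem:window}
Let $H$ be a $(1\pm\varepsilon)$-spectral sparsifier of $\TT_n$, where
$0<\varepsilon\le1/2$. Let $i$ and $D$ be positive integers with $i+5D\le n$.
Then $H$ has at least $c\min\{D,\varepsilon^{-3}\}$ arcs from $i$ into
$(i+D,i+5D]$.
\end{lemma}

\begin{proof}
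Let $w$ denote the weights of $H$. Let $S$ be the set of heads of the arcs in
question, and put $\nu:=|S|$. For $1\le h\le n-i$, the arcs of $\TT_n$ leaving
$\{i\}\cup\{k:k>i+h\}$ are exactly the $h$ arcs from $i$ into $(i,i+h]$. Using
these cuts for $h=5D$ and $h=D$ gives
\begin{equation}
  \label{eq:mass}
  \sum_{k\in S}w_{ik}\ge(1-\varepsilon)5D-(1+\varepsilon)D\ge D.
\end{equation}
In particular, $\nu\ge1$. The lemma is thus immediate if $\varepsilon>1/400$ or
$\nu>D/11$, so assume that neither holds.

For real $0\le\ell\le D$, define $z^\ell_k:=k-\ell\,\one[k\in S]$. Let
$\widehat z^\ell$ be obtained from $z^\ell$ by raising coordinate $i$ to
$i+6D$. Every arc incident to $i$ has zero energy at $z^\ell$, and the arcs
entering $i$ also have zero energy at $\widehat z^\ell$. Writing
$\Phi:=Q_H-Q_{\TT_n}$, we obtain
\[
  \Phi(\widehat z^\ell)-\Phi(z^\ell)
  =\sum_{k>i}(w_{ik}-1)(i+6D-z_k^\ell)_+^2.
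\]
Subtract the same identity with $\ell=0$. Only the terms with $k\in S$ remain,
and for these $D\le i+6D-k<5D$. By \eqref{eq:mass},
\begin{align}
  \Phi(\widehat z^\ell)-\Phi(z^\ell)-\Phi(\widehat z^0)+\Phi(z^0)
  &=\sum_{k\in S}(w_{ik}-1)\bigl(2(i+6D-k)\ell+\ell^2\bigr)\notag\\
  &\ge2D^2\ell-11\nu D\ell\ \ge\ D^2\ell.
  \label{eq:second-difference}
\end{align}

We next bound the energies of the four potentials in $\TT_n$. We have
$Q_{\TT_n}(z^0)=0$. At $z^\ell$, only arcs with head in $S$ contribute, so
\[
  Q_{\TT_n}(z^\ell)\le\nu\sum_{t\ge1}(\ell-t)_+^2\le\nu\ell^3/3.
\]
Raising coordinate $i$ adds at most $(6D)^3/3$ to the energy of $z^0$ and at
most $(7D)^3/3$ to that of $z^\ell$. The four energies therefore sum to at most
$200D^3+\nu\ell^3$. Since $|\Phi|\le\varepsilon Q_{\TT_n}$,
\eqref{eq:second-difference} implies
\[
  D^2\ell\le\varepsilon(200D^3+\nu\ell^3).
\]
Taking $\ell=400\varepsilon D\le D$ gives $\nu\ge200/(400\varepsilon)^3$.
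\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tournament}]
We will use the inequality $\varepsilon^{-3}\log(1+\varepsilon^3n)\le n$. For
$n<10$, it shows that the claimed bound is $O(1)$, and at least one arc is
always needed.

For $n\ge10$, apply Lemma~\ref{lem:window} to every $i\le n/2$ and every
$D\in\{1,5,25,\ldots\}$ with $D\le n/10$. The arc sets counted are disjoint, so
\[
  \spn_\varepsilon(\TT_n)\ge cn\sum_D\min\{D,\varepsilon^{-3}\}.
\]
If $\varepsilon^3n\le2500$, the term with the largest $D$ is at least $n/2500$,
which suffices. Otherwise, at least
$\log_5(\varepsilon^3n/50)=\Omega(\log(1+\varepsilon^3n))$ of the terms equal
$\varepsilon^{-3}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Anand}
E.~Anand.
Optimal-size directed singular-value sparsifiers in nearly linear time.
arXiv:2611.14342, 2026.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
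Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{Beck}
J.~Beck.
Roth's estimate of the discrepancy of integer sequences is nearly sharp.
\emph{Combinatorica}, 1:319--325, 1981.

\bibitem{Cen}
R.~Cen, Y.~Cheng, D.~Panigrahi, and K.~Sun.
Sparsification of directed graphs via cut balance.
In \emph{ICALP}, 2021. arXiv:2006.01975.

\bibitem{Cheng}
Y.~Cheng, M.~Li, H.~Lin, Z.-Y. Tai, D.~P. Woodruff, and J.~Zhang.
Tight lower bounds for directed cut sparsification and distributed min-cut.
arXiv:2406.13231, 2024.

\bibitem{CohenEtAl}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Rao, A.~Sidford, and A.~Vladu.
Almost-linear-time algorithms for Markov chains and new spectral primitives for
directed graphs.
In \emph{STOC}, 2017.

\bibitem{CNW}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff.
Optimal approximate matrix product in terms of stable rank.
In \emph{ICALP}, 2016. Numbering as in arXiv:1507.02268.

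\bibitem{DG}
P.~Diaconis and R.~L. Graham.
Spearman's footrule as a measure of disarray.
\emph{J. Roy. Statist. Soc. Ser. B}, 39:262--268, 1977.

\bibitem{Ene}
A.~Ene, G.~Miller, J.~Pachocki, and A.~Sidford.
Routing under balance.
In \emph{STOC}, 2016.

\bibitem{FKS}
J.~Fox, P.~Keevash, and B.~Sudakov.
Directed graphs without short cycles.
\emph{Combin. Probab. Comput.}, 19:285--301, 2010. Numbering as in
arXiv:0809.4690.

\bibitem{Hoffman}
A.~J. Hoffman.
Some recent applications of the theory of linear inequalities to extremal
combinatorial analysis.
\emph{Proc. Sympos. Appl. Math.}, 10:113--127, 1960.

\bibitem{Huang}
H.~Huang, J.~Ma, A.~Shapira, B.~Sudakov, and R.~Yuster.
Large feedback arc sets, high minimum degree subgraphs, and long cycles in
Eulerian digraphs.
\emph{Combin. Probab. Comput.}, 22:859--873, 2013.

\bibitem{LWZ}
L.~C. Lau, R.~Wang, and H.~Zhou.
Spectral sparsification by deterministic discrepancy walk.
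In \emph{SOSA}, 2025.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{MO}
A.~Munteanu and S.~Omlor.
Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation.
In \emph{ICML}, 2024.

\bibitem{Peng}
R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao.
Nested effective resistance partitions and Eulerian sparsification.
arXiv:2612.03239, 2026.

\bibitem{Pilipczuk}
M.~Pilipczuk.
Computing cutwidth and pathwidth of semi-complete digraphs via degree
orderings.
In \emph{STACS}, 2013. arXiv:1210.5363.

\bibitem{RR}
V.~Reis and T.~Rothvoss.
Linear size sparsifier and the geometry of the operator norm ball.
In \emph{SODA}, 2020.

\bibitem{ST}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs.
\emph{SIAM J. Comput.}, 40(4):981--1025, 2011.

\bibitem{Yoshida16}
Y.~Yoshida.
Nonlinear Laplacian for digraphs and its applications to network analysis.
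In \emph{WSDM}, 2016.

\bibitem{Yoshida26}
Y.~Yoshida.
Beyond cut balance: Spectral sparsification of the nonlinear directed
Laplacian.
arXiv:2609.08177, 2026.

\end{thebibliography}

\end{document}
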